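# WAVELET THRESHOLDING UNDER ARBITRARY SYSTEMS OF ANISOTROPIC SMOOTHNESS CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Neumann (2000) showed that thresholding in a tensor product wavelet basis is rate optimal when one Besov condition is imposed along each coordinate axis. We consider any finite system of conditions on pure and mixed derivatives, each in its own $L_p$-norm, in the Gaussian white noise model with $L_u$-loss, $1<u<\infty$. Linear programs decide whether consistent estimation is possible and give the polynomial rate. For every system of Sobolev conditions with indices in $(1,\infty)$, the position and dimension of their optimal faces give the exact power of the logarithm. One thresholding estimator attains all these rates without knowing the class or the loss, whereas coordinatewise rules can be suboptimal. The same estimator attains the exact minimax rate in every anisotropic Besov class, critical cases included.

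*Key words and phrases:* Adaptive estimation, anisotropic smoothness classes, block thresholding, linear programming, minimax rate of convergence, mixed derivatives, tensor product wavelets.

## 1. Introduction

How well a function of several variables can be estimated depends on which of its partial derivatives are controlled, and in which norms. Two patterns have received most of the attention. In anisotropic classes there is one condition for each axis. In classes with dominating mixed smoothness a single mixed derivative governs the problem. Prior knowledge need not follow either pattern. It may concern some pure derivatives, some interactions and the size of the function, with a different integrability for each.

Neumann (2000) treated both patterns with the tensor product wavelet basis. His Theorem 2.2 concerns smoothness $r_i$ in $L_{p_i}$ along the $i$th axis. With $H=\sum_i1/r_i$, it gives the optimal quadratic risk $\epsilon^{4/(2+H)}$ at noise level $\epsilon$, provided that $(1/p_i-1/2)H<1$ for all $i$ and that the $r_i$ are known. His adaptive version loses a logarithmic factor. He also asked for which problems this basis is the appropriate one.

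Later work has refined the two patterns separately. Kerkyacharian, Lepski and Picard (2001, 2008) studied anisotropic Nikol'skii classes under $L_u$-loss. Lepski (2015) found the polynomial order of the risk for all these classes and attained it adaptively. Logarithmic gaps remained in some cases, among them the boundary between the dense and sparse zones. For adaptation with tensor product wavelets see Autin, Claeskens and Freyermuth (2015) and Akakpo (2016). General systems of derivatives have been studied in approximation theory, following a question of Tikhomirov; see Galeev (2004) and, for recent results on widths, Vasil'eva (2026). Expressing orders of approximation through an extremal problem and the dimension of its solution set belongs to that tradition; see Dinh Dũng (1988). We know of no corresponding statistical result.

In Section 2 we determine the minimax rate, with its logarithmic factor, for every finite system of bounds $\|D^{r^a}f\|_{p_a}\le K$ with $1<p_a<\infty$. Besov conditions and the indices $1$ and $\infty$ are also admitted. For them the rate is exact if the relevant linear programs have unique solutions, and correct up to a logarithmic factor otherwise. The basis used by Neumann thus has the right structure for all these problems, but his coordinatewise rules do not always suffice. Section 3 returns to his anisotropic Besov classes and gives the exact rate for all parameters.

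Several ingredients have predecessors. Data-driven levelwise thresholds appear in Juditsky (1997), blocks within a level in Cai (1999), and blocks across scales in Autin, Freyermuth and von Sachs (2011). Our pointwise estimates are in the manner of Hedberg (1972). Replacing a rectangle by a large subset of it is a device of Frazier and Jawerth (1990).

Section 4 discusses the scope of the results. The proofs are in Section 5, and three technical lemmas are in the Appendix.

## 2. Wavelet Thresholding under a Finite System of Conditions

We observe
$$dY(x)=f(x)\,dx+\epsilon\,dW(x),\qquad x\in(0,1)^d, \tag{2.1}$$
where $f\in L_2$ and $W$ is a Brownian sheet. Fix $1<u<\infty$ and put
$$\mathcal R_\epsilon(\mathcal F)=\inf_{\widehat f}\sup_{f\in\mathcal F}E\|\widehat f-f\|_u^2,\qquad L=\log_2(1/\epsilon).$$
Throughout, $\epsilon$ is small, and $c,C,\delta$ are positive constants independent of $\epsilon$ and $f$.

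We use two kinds of seminorms of order $r\in[0,\infty)^d$ and index $p\in[1,\infty]$. The *Sobolev type* is $\|D^rf\|_p$, for $r\in\mathbb N_0^d$. The *Besov type*, for $r\ne0$ and $1\le q\le\infty$, is
$$\Big\|\ \prod_{i:r_i>0}t_i^{k_i-r_i}\ \Big\|\Big(\prod_{i:r_i>0}\Delta^2_{i,t_i}\Big)D^kf\Big\|_p\ \Big\|_{L_q(\prod dt_i/t_i)} .\tag{2.2}$$
Here $0<t_i<1$, and $k_i$ is the largest integer strictly below $r_i$, with $k_i=0$ if $r_i=0$. The second difference $\Delta^2_{i,t}$ acts on $x_i$ and is set to zero where it is undefined.

Let $A$ be a finite set. For $a\in A$ let $|\cdot|_a$ be a seminorm of either type, with order $r^a$ and index $p_a$. For $K>0$ we consider
$$\mathcal F=\Big\{f\in L_2:\ \sum_{a\in A}|f|_a\le K\Big\}.$$

For each nonempty set $V\subseteq\{1,\dots,d\}$ of variables, let $A_V=\{a:r^a_i=0\text{ for all }i\notin V\}$. Write $|j|=\sum_ij_i$. On the cone
$$\mathcal K_V=\{z=(j,s):\ j\in[0,\infty)^V,\ 0\le s\le|j|\}$$
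define
$$g(z)=\frac{|j|}2-\frac su,\qquad \ell_a(z)=r^a\cdot j+\frac{|j|}2-\frac s{p_a},\qquad \ell=\max_{a\in A_V}\ell_a,$$
with $\max\emptyset=-\infty$. If a fraction $2^{-s}$ of the wavelets at level $j$ carry the coefficient $\epsilon$, their sum has $L_u$-norm of order $\epsilon2^{g(z)}$ and $a$th seminorm of order $\epsilon 2^{\ell_a(z)}$. This suggests the linear program
$$v_V=\sup\{g(z):\ z\in\mathcal K_V,\ \ell(z)\le1\}. \tag{2.3}$$
Its value is positive. Let $Z_V$ be its set of solutions. Our first assumption is

(A1) For every $V$, $v_V<1$ and $Z_V$ is bounded.

Call $a\in A_V$ *active* if $\ell_a=1$ on all of $Z_V$. Let $T_V$ be the space of $t\in\mathbb R^V$ for which $(t,0)$ is parallel to $Z_V$, and let $m_V=\dim T_V$. Define
$$\nu_V=\begin{cases}m_V&\text{if }s=0\text{ on all of }Z_V,\\ 1&\text{if }s=|j|\text{ on all of }Z_V,\\ \max\{1,m_V\}&\text{otherwise,}\end{cases}\tag{2.4}$$
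and put $\bar v=\max_Vv_V$ and $\bar\nu=\max\{\nu_V:v_V=\bar v\}$. For the exact logarithmic factor we assume

(A2) Whenever $v_V=\bar v$, either $Z_V$ is a single point, or all active conditions are of Sobolev type with $1<p_a<\infty$.

Every system of Sobolev conditions with indices in $(1,\infty)$ satisfies (A2).

### 2.1. A lower bound for the minimax risk

**Theorem 2.1.** (i) *If* (A1) *fails, then $\mathcal R_\epsilon(\mathcal F)\ge c$.*

(ii) *Under* (A1), *$\mathcal R_\epsilon(\mathcal F)\ge c\,\epsilon^{2(1-\bar v)}$.*

(iii) *Under* (A1) *and* (A2), *$\mathcal R_\epsilon(\mathcal F)\ge c\,(\epsilon^2L^{\bar\nu})^{1-\bar v}$.*

### 2.2. Optimal adaptive thresholding

Fix an integer $N\ge2$. We use the wavelets of Alpert (1993). Let $\phi^1,\dots,\phi^N$ be an orthonormal basis of the polynomials of degree less than $N$ on $[0,1)$. Complete it by $\psi^1,\dots,\psi^N$ to an orthonormal basis of the functions that are such polynomials on each half of $[0,1)$. Extend these functions by zero.

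For $j\in\mathbb N_0^V$ let $\mathcal D_j$ be the set of dyadic rectangles $R=\prod_{i\in V}2^{-j_i}[l_i,l_i+1)$ in $[0,1)^V$. We call $j=j(R)$ the *level* of $R$ and $|j|$ its *layer*. The functions
$$\psi_R^{V,\alpha}(x)=\prod_{i\in V}2^{j_i/2}\psi^{\alpha_i}(2^{j_i}x_i-l_i)\prod_{i\notin V}\phi^{\alpha_i}(x_i),\qquad\alpha\in\{1,\dots,N\}^d,$$
with $V=\emptyset$ included, form an orthonormal basis of $L_2$. We treat each pair $(V,\alpha)$ separately and usually omit it from the notation. The empirical coefficients are $\widetilde\theta_R=\theta_R+\epsilon\xi_R$, with independent standard normal $\xi_R$.

Let $\mathcal T$ be the finite family of subspaces obtained by intersecting $\{t\in\mathbb R^V:\sum t_i=0\}$ with any number of the spaces $\{t:r\cdot t=0\}$, $r\in\{0,\dots,N-1\}^V$. It contains $\{0\}$. A *scheme* assigns a block of rectangles to each level $j$ and point $x$. We use the following schemes.

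1. The *level* scheme has blocks $B(j,x)=\mathcal D_j$. For these we put $\Phi_B(y)=\exp(y)$.
2. For each $T\in\mathcal T$, the blocks are the *stacks* $B_T(j,x)=\{R\ni x:\ j(R)-j\in T\}$. For these we put $\Phi_B(y)=y^2$.

Every block $B$ lies in one layer $J$. Put $b_B=\#B+J$ and $\kappa=16(d+4)$, and define
$$t_B=\sup\Big\{t\ge0:\ \sum_{R\in B}\Phi_B\big(\min\{|\widetilde\theta_R|/\epsilon,\,t\}\big)\le\kappa b_B\Big\}\in(0,\infty].\tag{2.5}$$
The block $B$ *accepts* $R\in B$ if $|\widetilde\theta_R|>\epsilon t_B$, and rejects it otherwise. We *keep* $R$ if, for some scheme, the block assigned to $(j(R),x)$ accepts $R$ for all $x$ in a subset of $R$ of measure at least $|R|/2$. The coefficients with $V=\emptyset$ are always kept. The estimator is
$$\widehat f_\epsilon=\sum_{V,\alpha}\ \sum_{R\text{ kept}}\widetilde\theta_R^{V,\alpha}\psi_R^{V,\alpha}.\tag{2.6}$$
It depends only on $\epsilon$, $d$ and $N$.

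To bound its risk, we associate with an array $h=(h_R)$ the square function
$$Sh=\Big(\sum_Rh_R^2|R|^{-1}1_R\Big)^{1/2}.$$
Call $h$ *admissible* for $\theta$ if the following conditions hold.

(a) $|h_R|\le|\theta_R|$ for all $R$.

(b) $\sum_{R\in\mathcal D_j}\exp(|h_R|/(2\epsilon))\le3\kappa2^{|j|}$ for all $j$.

(c) For each $T\in\mathcal T$ there are sets $E_R\subseteq R$ with $|E_R|\ge|R|/2$ such that $\sum_{R\in B}h_R^21_{E_R}(x)\le3\kappa\epsilon^2b_B$ whenever $B=B_T(j,x)$.

Let $\Omega_\epsilon(\theta)$ be the supremum of $\|Sh\|_u$ over all admissible $h$.

**Lemma 2.1.** *For every $f\in L_2$ the sum* (2.6) *is almost surely finite, and*
$$E\|\widehat f_\epsilon-f\|_u^2\le C\epsilon^2+C\sum_{V\ne\emptyset}\sum_\alpha\Omega_\epsilon(\theta^{V,\alpha})^2 .$$

Our main result follows by estimating $\Omega_\epsilon$.

**Theorem 2.2.** *Assume* (A1), (A2) *and $r^a_i\le N-1$ for all $a$ and $i$. Then*
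$$\sup_{f\in\mathcal F}E\|\widehat f_\epsilon-f\|_u^2\ \asymp\ \mathcal R_\epsilon(\mathcal F)\ \asymp\ (\epsilon^2L^{\bar\nu})^{1-\bar v}.$$
*Without* (A2), *the left-hand side is $O(\epsilon^{2(1-\bar v)}L^{2d+1})$.*

**Remark 1.** Let $\mathcal F$ be defined by all derivatives of order at most $r\in\mathbb N$ in each variable, with one index $1<p<\infty$. Then $\ell(z)=(r+\frac12)|j|-s/p$. We get $\bar\nu=d-1$, $\max\{1,d-1\}$ or $1$ according as $u$ is smaller than, equal to or larger than $(2r+1)p$. For $p=u=2$ this recovers the rate $(\epsilon^2L^{d-1})^{2r/(2r+1)}$ of Neumann (2000, Theorems 3.1 and 3.2).

### 2.3. The limits of coordinatewise rules

In the third case of (2.4) a logarithm can arise in two ways: the position of the signal is unknown, and the signal may occupy $L^{m_V}$ levels. The optimal estimator pays only the larger of the two prices. A coordinatewise rule pays both.

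**Theorem 2.3.** *Let $u=2$ and $V=\{1,\dots,d\}$, and assume* (A1). *Suppose that $Z_V$ contains a point with $0<s<|j|$, and that all active conditions are of Sobolev type with $1<p_a<\infty$. Let $(\psi_I)$ be the tensor product of sufficiently smooth wavelet bases of Cohen, Daubechies and Vial* (1993). *Then, for any nonrandom measurable functions $\delta_I$, which may depend on $\epsilon$ and $\mathcal F$,*
$$\sup_{f\in\mathcal F}E\Big\|\sum_I\delta_I(\widetilde\theta_I)\psi_I-f\Big\|_2^2\ge c\,(\epsilon^2L^{m_V+1})^{1-v_V}.$$

**Remark 2.** Let $u=2$, and split $d=3k$ variables into $k\ge2$ triples. Bound $\|f\|_\infty$, and bound $\|D^rf\|_{6/5}$ for every $r$ with at most one differentiation in each triple.

For the full set of variables the constraints give $|j|\le2$ and $\frac56(|j|-s)\le1$. Equality in the latter requires $j$ to be constant on each triple. Thus $v_V=3/5$, $m_V=k-1$, and $|j|$ ranges over $[6/5,2]$ on $Z_V$, so the bound on $\|f\|_\infty$ is not active. The programs for smaller $V$ are restrictions of this one, and (A2) holds. The minimax rate is therefore $(\epsilon^2L^{k-1})^{2/5}$, while no coordinatewise rule does better than $(\epsilon^2L^{k})^{2/5}$.

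## 3. Wavelet Estimation in Anisotropic Besov Classes

The class $B^{\underline r}_{\underline p,q}(K)$ of Neumann (2000), viewed as a subset of $L_2$, corresponds to $A=\{0,1,\dots,d\}$. Here $|f|_0=\|f\|_{p_0}$. For $i\ge1$, $|f|_i$ is the seminorm (2.2) with order $r_i>0$ in $x_i$ alone and indices $p_i,q$. Define
$$H_V=\sum_{i\in V}\frac1{r_i},\qquad \Gamma_V=\sum_{i\in V}\frac1{r_i}\Big(\frac1{p_i}-\frac1u\Big)-\frac2u,$$
$$\sigma=\Big(1-\frac2u\Big)_+,\qquad\sigma_V=\max_{i\in V\cup\{0\}}\Big(\frac1u-\frac1{p_i}\Big)_+ .$$
With $x/0=\infty$ for $x>0$, put
$$H_V^*=\begin{cases}H_V&\text{if }\Gamma_V<0,\text{ or if }\Gamma_V=0\text{ and }\sigma+\sigma_V>0,\\ \infty&\text{if }\Gamma_V=\sigma=\sigma_V=0,\\ \min\Big\{\dfrac{H_V}{(1-\Gamma_V/\sigma)_+},\ H_V+\dfrac{\Gamma_V}{\sigma_V}\Big\}&\text{if }\Gamma_V>0.\end{cases}$$
Let $\nu_V^*=0$ if $\Gamma_V<0$ and $\nu_V^*=1$ if $\Gamma_V>0$. In the critical case $\Gamma_V=0$, which (A2) does not cover, let
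$$\nu_V^*=1+\Big(\sum_{i\in V:\ p_i\ne u}\frac1{r_i}\Big(\frac1{p_i}-\frac1q\Big)\Big)_+ .\tag{3.1}$$

**Theorem 3.1.** *Let $r_1,\dots,r_d>0$ and $p_0,\dots,p_d,q\in[1,\infty]$. If $H_V^*=\infty$ for some $V$, no estimator is uniformly consistent on $B^{\underline r}_{\underline p,q}(K)$. Otherwise*
$$\mathcal R_\epsilon\big(B^{\underline r}_{\underline p,q}(K)\big)\asymp\max_V\,(\epsilon^2L^{\nu_V^*})^{2/(2+H_V^*)},$$
*and $\widehat f_\epsilon$ attains this rate whenever $\max_ir_i\le N-1$.*

**Remark 3.** For $u=2$, all $\Gamma_V$ are negative exactly when
$$\sum_{i=1}^d\frac1{r_i}\Big(\frac1{p_i}-\frac12\Big)_+<1.\tag{3.2}$$
Neumann's rate is then attained adaptively, and (3.2) is weaker than his assumption. If $p_0\le2$ and (3.2) fails, the choice $V=\{i\ge1:p_i<2\}$ shows that uniformly consistent estimation is impossible.

Condition (3.2) and the polynomial exponents attached to each $V$ are known from Kerkyacharian, Lepski and Picard (2001, 2008) and Lepski (2015). The maximum over $V$ appears because $|f|_i$ says nothing about functions that do not depend on $x_i$.

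**Remark 4.** In one dimension, the influence of $q$ on the critical rate is known from Donoho, Johnstone, Kerkyacharian and Picard (1997). Formula (3.1) shows an additional multivariate effect: directions with $p_i=u$ drop out of the sum. For example, $d=u=2$, $\underline r=(1/2,1)$ and $(p_0,p_1,p_2)=(\infty,1,2)$ give the rate $(\epsilon^2L^{3-2/q})^{2/5}$.

## 4. Discussion

### 4.1. For which problems is the tensor product basis appropriate?

Within the family of classes in Section 2, and for $N$ large enough, thresholding in this basis is uniformly consistent whenever any method is. It always attains the optimal power of $\epsilon$. For Sobolev systems with indices in $(1,\infty)$, and for anisotropic Besov classes, it is optimal up to a constant. By Theorem 2.3, the last property requires that coefficients be judged jointly.

### 4.2. Cases that remain open

Outside (A2) and Section 3 we determine the rate only up to a power of $L$. Formula (2.4) cannot hold in general, as (3.1) shows. Active Sobolev conditions with index $1$ may also behave differently. Already for a single mixed derivative the entropy numbers then carry an extra logarithmic factor; see Malykhin and Temlyakov (2026). We have not treated $u\in\{1,\infty\}$, sharp constants, or models other than (2.1).

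## 5. Proofs

When $V$ is fixed we write $v,Z,m,\nu$ without the subscript. We put $w^a=r^a+(\frac12,\dots,\frac12)$, so that $\ell_a(z)=w^a\cdot j-s/p_a$.

**Proof of Theorem 2.1.** Fix $V$. Let $\mu$ be a member of a sufficiently smooth Daubechies wavelet basis, supported well inside $(0,1)$. Put $\mu_R(x)=\prod_{i\in V}2^{j_i/2}\mu(2^{j_i}x_i-l_i)$. These functions are orthonormal, and $|\mu_R|_a=0$ for $a\notin A_V$.

Let $f=\tau\sum\pm\mu_R$, summed over $2^{|j|-s}$ rectangles of level $j$. Their disjointness gives $\|D^kf\|_p\le C\tau2^{k\cdot j+|j|/2-s/p}$. Since
$$\|\Delta^2_{i,t}\varphi\|_p\le\min\{4\|\varphi\|_p,\ t^2\|\partial_i^2\varphi\|_p\},$$
the function of $t$ inside the outer norm of (2.2) is at most
$$C\tau2^{\ell_a(z)}\prod_{i:r_i^a>0}\min\big\{(2^{j_i}t_i)^{k_i-r_i^a},\ (2^{j_i}t_i)^{2+k_i-r_i^a}\big\}.\tag{5.1}$$
Hence, for seminorms of both types,
$$|f|_a\le C\tau2^{\ell_a(z)},\qquad a\in A_V.\tag{5.2}$$

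*Step 1: a testing bound.* Divide a finite collection of pairwise disjoint dyadic rectangles into groups $\mathcal G_k$. Suppose that $\mathcal G_k$ has at least $2^s$ members, all of volume $\omega_k$, where $s\in\mathbb N_0$. Let $\tau\le\epsilon\sqrt{1+s}/2$. We claim that the minimax risk over the functions $\tau\sum_k\pm\mu_{R_k}$, $R_k\in\mathcal G_k$, is at least
$$c\tau^2\Big(\sum_k\omega_k^{1-u/2}\Big)^{2/u}.\tag{5.3}$$

Choose the signs and rectangles independently and uniformly. Any guess of the $k$th pair is wrong with probability at least $1/4$. For $s\ge1$ this is Fano's bound
$$1-\frac{\tau^2/(2\epsilon^2)+\log2}{(s+1)\log2}\ge\frac14 .$$
For $s=0$ the sign alone is missed with probability at least $P(\xi>1/2)$. So, with probability at least $1/4$, some $R\in\mathcal G_k$ has $|\langle\widehat f-f,\mu_R\rangle|\ge\tau/2$. By Hölder's inequality, the integral of $|\widehat f-f|^u$ over the cylinder above $R$ is then at least $c\tau^u\omega_k^{1-u/2}$. Consequently
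$$\|\widehat f-f\|_u^u\ge c\tau^uX\sum_k\omega_k^{1-u/2},$$
where $0\le X\le1$ and $EX\ge1/4$. Since $EX^{2/u}\ge EX^2\ge1/16$, (5.3) follows.

*Step 2: one level.* For an integer point $z\in\mathcal K_V$, divide $\mathcal D_j$ into groups of size $2^s$. Then (5.2) and (5.3) give
$$\mathcal R_\epsilon(\mathcal F)\ge c\,2^{2g(z)}\min\{\epsilon^2(1+s),\,2^{-2\ell(z)}\}.\tag{5.4}$$
Rounding $j$ up and $s$ down extends this to all $z\in\mathcal K_V$.

If (A1) fails for $V$, there is a nonzero $z\in\mathcal K_V$ with $g(z)\ge\max\{0,\ell(z)\}$. Indeed, take a feasible point with $g\ge1$, or a recession direction of $Z$. If $g(z)=0$, then $s>0$. Applying (5.4) to $nz$ and letting $n\to\infty$ proves (i).

Under (A1), apply (5.4) to $\log_2(1/\eta)\,z^*$ with $z^*\in Z$. This gives the bound $c\eta^{2(1-v)}$ for $\eta=\epsilon$, and for $\eta=\epsilon\sqrt L$ if $s^*>0$. This proves (ii). It also proves (iii), except when $m\ge1$ and $s<|j|$ somewhere on $Z$.

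*Step 3: many levels.* In the remaining case $\nu=m$, and the active conditions are of Sobolev type with $1<p_a<\infty$. We use the hypercube method of Bretagnolle and Huber (1979). Take $z^*$ in the relative interior of $Z$. Put $\eta=\epsilon L^{m/2}$ and $n=\log_2(1/\eta)$, and define
$$j^0=\Big\lfloor \frac{ns^*}{|j^*|}\,j^*\Big\rfloor,\qquad s=|j^0|,\qquad\mathcal J=\big\{\lceil nj^*\rceil+t:\ t\in T_V\cap\mathbb Z^V,\ \|t\|\le\delta L\big\}.$$
By Lemma A.3(iii), $T_V$ is a rational subspace. Thus $M=\#\mathcal J\asymp L^m$, and all levels in $\mathcal J$ lie in one layer $J$. For small $\delta$, every $j\in\mathcal J$ satisfies $j\ge j^0$ and $g(j,s)=vn+O(1)$. Moreover $\ell_a(j,s)=n+O(1)$ for active $a$, and $\ell_a(j,s)\le(1-c)n$ for the other $a\in A_V$.

Fix $Q\in\mathcal D_{j^0}$ and consider
$$f=\tau\sum_{j\in\mathcal J}\ \sum_{R\in\mathcal D_j,\,R\subseteq Q}\pm\mu_R,\qquad\tau=c_1\eta L^{-m/2}.\tag{5.5}$$
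For active $a$, Lemma A.1(ii) applied to the derivatives of $\mu$ gives $|f|_a\le C\tau M^{1/2}2^n\le Cc_1$. For the others, (5.2) gives $|f|_a\le C\tau M2^{(1-c)n}=o(1)$. Hence $f\in\mathcal F$ for small $c_1$.

Under independent uniform signs, $h_R=\langle\widehat f-f,\mu_R\rangle$ satisfies $E|h_R|\ge\tau/4$ for each of the $M2^{J-s}$ rectangles in (5.5). Lemma A.1(ii) and the inequalities of Hölder and Cauchy–Schwarz yield
$$C\|\widehat f-f\|_u\ge|Q|^{1/u-1}\int_QSh\ge2^{s-s/u}M^{-1/2}2^{-J/2}\sum|h_R|,$$
where the sum is over these rectangles. The right-hand side has expectation at least $\tau M^{1/2}2^{J/2-s/u}/4\ge c\eta^{1-v}$. This proves (iii).

**Proof of Lemma 2.1.** Fix $(V,\alpha)$. Call layer $J$ *good* if $\sum_{R\in B}\Phi_B(|\xi_R|)\le\kappa b_B/4$ for all its blocks, and *bad* otherwise.

The layer has at most $C(1+J)^d2^{dJ}$ stacks. Since $P(\chi_n^2>y)\le2^{n/2}\exp(-y/4)$, each violates the inequality with probability at most $\exp(-(d+4)J)$. A level violates it with probability $O(2^{-5J})$, because $E\exp|\xi|<4$ and the average over the level has tenth central moment $O(2^{-5J})$. Therefore
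$$P(\text{layer }J\text{ is bad})\le C2^{-4J}.\tag{5.6}$$

We need two properties of (2.5). First, by continuity in $t$,
$$\sum_{R\text{ rejected by }B}\Phi_B(|\widetilde\theta_R|/\epsilon)\le\kappa b_B.\tag{5.7}$$
Second, let $n_B=\#\{R\in B:|\theta_R|>\epsilon\}$, and suppose that the layer is good and $t_B<\infty$. The sum in (2.5) equals $\kappa b_B$ at $t=t_B$. Since $\Phi_B(y+1)\le3\Phi_B(y)+2$, the terms with $|\theta_R|\le\epsilon$ contribute at most $(3\kappa/4+2)b_B\le(\kappa-1)b_B$. Hence
$$n_B\Phi_B(t_B)\ge\#B.\tag{5.8}$$
As $f\in L_2$, we have $n_B=0$ in all high layers. By (5.6), (5.8) and the Borel–Cantelli lemma, only finitely many coefficients are kept.

Call $R$ *false* if it is kept and $|\theta_R|<\epsilon|\xi_R|$. Split the array of estimation errors as $h^1+h^2+h^3$. Here $h^1$ comes from the bad layers, $h^2$ from the rectangles in good layers that are not false, and $h^3$ from the false ones in good layers. By Lemma A.1(ii) it suffices to bound each $E\|Sh^k\|_u^2$. The part $V=\emptyset$ contributes $O(\epsilon^2)$.

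*Bad layers.* The scheme $T=\{0\}$ keeps every coefficient with $|\widetilde\theta_R|>\epsilon\sqrt{\kappa(1+J)}$. So each error in layer $J$ is at most $\epsilon(|\xi_R|+\sqrt{\kappa(1+J)})$. The $L_u$-norm of the square function of this layer thus has $L_4(P)$-norm at most $C\epsilon2^{J/2}(1+J)^{d/2}$. By (5.6) and Hölder's inequality,
$$(E\|Sh^1\|_u^2)^{1/2}\le C\epsilon\sum_J2^{-J/2}(1+J)^{d/2}\le C\epsilon.$$

*Rectangles that are not false.* We show that $h^2$ is admissible. Property (a) is clear. We have $|h^2_R|\le\epsilon|\xi_R|$ if $R$ is kept, and $|h^2_R|\le\epsilon|\xi_R|+|\widetilde\theta_R|$ otherwise. A rectangle that is not kept is rejected by its level. Thus (b) follows from (5.7), goodness, and the inequality $\exp((y+y')/2)\le\exp y+\exp y'$.

For (c), take $E_R=R$ if $R$ is kept. Otherwise take the set of $x\in R$ for which $B_T(j(R),x)$ rejects $R$. Again (5.7) and goodness give the required bound. Hence $\|Sh^2\|_u\le\Omega_\epsilon(\theta)$.

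*False rectangles.* The array $\theta^\circ_R=\epsilon1\{|\theta_R|>\epsilon\}$ is admissible, and we compare $h^3$ with it. If $B$ accepts a false $R$ in a good layer, then $t_B<2|\xi_R|$. By (5.8),
$$1\le\frac{n_B}{\#B}\,\Phi_B(2|\xi_R|).\tag{5.9}$$
We treat the finitely many schemes separately. For the false rectangles kept by the scheme $T$, apply Lemma A.1(i) with their sets of acceptance, and then (5.9). The $L_u$-norm of their square function is at most $C\|X^{1/2}\|_u$, where
$$X(x)=\epsilon^2\sum_B\frac{n_B}{\#B}\sum_{R\in B}|R|^{-1}\xi_R^4 .$$
The outer sum is over the distinct stacks $B_T(j,x)$, which partition $\{R:R\ni x\}$. Let $k=\max\{1,u/2\}$. All members of a stack have the same volume, so Minkowski's inequality gives $\|X(x)\|_{L_k(P)}\le C(S\theta^\circ(x))^2$.

For the level scheme put $\pi_j=2^{-|j|}n_{\mathcal D_j}$. By (5.9) the square function is at most $X^{1/2}$, where now
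$$X(x)=\epsilon^2\sum_{R\ni x}|R|^{-1}\pi_{j(R)}^2\,\xi_R^2\exp(4|\xi_R|).$$
Two applications of Minkowski's inequality give
$$\|X(x)\|_{L_k(P)}\le C\sum_j(2^{|j|/2}\epsilon\pi_j)^2\le C\|S\theta^\circ\|_1^2 .$$
In both cases, since $2k\ge\max\{2,u\}$,
$$E\|X^{1/2}\|_u^2\le\big\|\,\|X\|_{L_k(P)}^{1/2}\big\|_u^2\le C\|S\theta^\circ\|_u^2\le C\Omega_\epsilon(\theta)^2 .$$
This completes the proof.

**Proof of Theorem 2.2.** Fix $f\in\mathcal F$, a pair $(V,\alpha)$ and an admissible $h$. By Theorem 2.1 and Lemma 2.1, it remains to estimate $\|Sh\|_u$.

*Step 1: a general bound.* For an integer point $z=(j,s)\in\mathcal K_V$, let $y_z$ be the $2^{|j|-s}$th largest of the $|h_R|$, $R\in\mathcal D_j$. Let $U_z$ be the union of the rectangles with rank in $[2^{|j|-s},2^{|j|-s+1})$. Then $|U_z|\le2^{-s}$, and
$$Sh\le\sum_z2^{|j|/2}y_z1_{U_z},\qquad\|Sh\|_u\le\sum_z2^{g(z)}y_z.\tag{5.10}$$
Write $\varphi^{**}(t)=\sup_{|U|=t}t^{-1}\int_U|\varphi|$. Averaging the bound of Lemma A.2(i) over the $2^{|j|-s}$ largest coefficients gives
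$$2^{\ell_a(z)}y_z\le2^{-s/p_a}G_{a,j}^{**}(2^{-s})\le\|G_{a,j}\|_{p_a}\le C.\tag{5.11}$$
By (b), $y_z\le C\epsilon(1+s)$. Lemma A.3(i) now yields
$$2^{g(z)}y_z\le C(1+s)\,\epsilon^{1-v}\,2^{-\delta\operatorname{dist}(z,LZ)}.$$
If $Z$ is a point with $s=0$, the sum over $z$ is $O(\epsilon^{1-v})$, as required. In every case $Z$ is bounded, so the terms with $|j|>C_1L$ sum to $O(\epsilon^{1-v})$ for large $C_1$. From now on we assume that $h_R=0$ for $|j|>C_1L$.

By (c) with $T=\{0\}$, we then have $|h_R|\le C\epsilon\sqrt L$. Using Lemma A.3(i) with $\eta=\epsilon\sqrt L$, we obtain
$$\|Sh\|_u\le C(\epsilon\sqrt L)^{1-v}L^{\dim Z}.$$
This settles the case where $Z$ is a point with $s>0$. As $\dim Z\le d$, it also proves the last assertion of the theorem, and shows that sets with $v_V<\bar v$ are negligible.

We may now suppose that the active conditions are of Sobolev type with $1<p_a<\infty$. Take $S_a$ from Lemma A.2(iii) and the multipliers from Lemma A.3(ii). Below, $a$ runs over the active conditions. By Hölder's inequality,
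$$\Pi=\prod_aS_a^{\lambda_a}\quad\text{satisfies}\quad\|\Pi\|_{\bar p}\le C,\qquad\frac1{\bar p}=\sum_a\frac{\lambda_a}{p_a}=\frac1u-\gamma+\gamma'.\tag{5.12}$$
Note that $1/\bar p\le v<1$.

*Step 2: $s=|j|$ on $Z$.* Here $\gamma=0<\gamma'$. Let $\eta=C\epsilon\sqrt L$. For $y\in R$ we have $|h_R|\le\eta$ and $|h_R|\le2^{-w^a\cdot j}S_a(y)$. Take the geometric mean of these bounds with weights $1-v$ and $\lambda_a$. By (A.1),
$$2^{|j|/2}|h_R|\le\eta^{1-v}2^{-\gamma'|j|}\,\Pi(y).$$
Averaging over $y\in R$ and summing over $R\ni x$ gives
$$Sh(x)\le C\eta^{1-v}\int\prod_{i\in V}|x_i-y_i|^{\gamma'-1}\,\Pi(y)\,dy .$$
By the Hardy–Littlewood–Sobolev inequality, convolution with $|t|^{\gamma'-1}$ maps $L_{\bar p}(\mathbb R)$ to $L_u(\mathbb R)$ when $1<\bar p<u<\infty$ and $1/\bar p-1/u=\gamma'$. Minkowski's inequality allows us to apply it in one variable after another. Thus $\|Sh\|_u\le C\eta^{1-v}$.

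*Step 3: $s<|j|$ somewhere on $Z$.* Now $\gamma'=0$, so $\bar p\ge u$. Since $Z$ is not a point, $\nu=\max\{1,m\}$. By Lemma A.3(iii), $T_V\in\mathcal T$. Let $E_R$ be the corresponding sets from (c). For each coset $\Lambda$ of $T_V$ that meets $\mathbb N_0^V$, put
$$X_\Lambda(x)=\Big(\sum_{j(R)\in\Lambda}h_R^21_{E_R}(x)\Big)^{1/2}.$$
A stack in layer $J$ has at most $(1+J)^m$ members. Hence (c) gives $X_\Lambda\le\eta:=C\epsilon L^{\nu/2}$. The numbers $|j|$, $w^a\cdot j$ and $j_i$ $(i\in V_0)$ are constant on $\Lambda$. In particular, $X_\Lambda\le2^{-w^a\cdot j}S_a$.

The minimum of finitely many positive numbers is at most their weighted geometric mean times $(\min/\max)^{\delta}$, where $\delta$ is the smallest weight. We apply this with the weights $1-v$ and $\lambda_a$, and use (A.1). At points where all $S_a$ are positive and finite,
$$2^{|j|/2}X_\Lambda\le\eta^{1-v}\,\Pi\cdot2^{-\sum_{i\in V_0}\beta_ij_i}\cdot2^{-\delta\max_a|w^a\cdot j-\log_2(S_a/\eta)|}.\tag{5.13}$$
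Where some $S_a$ vanishes, all $X_\Lambda$ vanish.

By Lemma A.3(iii), a coset is determined by the values $w^a\cdot j\in\frac12\mathbb Z$ and $j_i\in\mathbb N_0$, $i\in V_0$. The product of the last two factors in (5.13) therefore has a sum over $\Lambda$ that is bounded uniformly in $x$. Lemma A.1(i) and (5.12) give
$$\|Sh\|_u\le C\Big\|\sum_\Lambda2^{|j|/2}X_\Lambda\Big\|_u\le C\eta^{1-v}\|\Pi\|_u\le C(\epsilon L^{\nu/2})^{1-v},$$
which completes the proof.

**Proof of Theorem 2.3.** Choose $\mu$ among the interior wavelets of the given basis, so that each $\mu_R$ is one of the $\psi_I$. Use the construction (5.5) with $\eta=\epsilon L^{(m+1)/2}$ and all signs positive. Then $\tau=c_1\epsilon\sqrt L$, $s\ge cL$, and $f\in\mathcal F$ as before.

Draw $Q$ uniformly from $\mathcal D_{j^0}$. For each of the $M2^J$ rectangles with level in $\mathcal J$, the coefficient of $\mu_R$ equals $\tau$ with probability $\pi=2^{-s}$, and is zero otherwise. Let $\varphi_\tau$ be the $N(\tau,\epsilon^2)$ density. Any function of the corresponding empirical coefficient has Bayes risk at least
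$$\frac{\tau^2}2\int\min\{\pi\varphi_\tau,(1-\pi)\varphi_0\}\ge\frac{\pi\tau^2}4 .$$
Here we used that $\varphi_\tau/\varphi_0\le\exp(c_1^2L/2)\le(1-\pi)/\pi$ on $(-\infty,\tau]$ for small $c_1$. Summation gives $M2^{J-s}\tau^2/4\ge c\eta^{2(1-v)}$.

**Proof of Theorem 3.1.** *Step 1: the linear program.* Fix $V$, and write $H=H_V$ and $\Gamma=\Gamma_V$. In terms of $g=g(z)$ we have $|j|=2g+2s/u$. The constraints $\ell_i\le1$ read
$$r_ij_i\le1-g+s(1/p_i-1/u),\qquad i\in V\cup\{0\},\tag{5.14}$$
where the left-hand side is $0$ for $i=0$. A pair $g\in[0,1)$, $s\ge0$ therefore comes from a feasible point if and only if
$$s\sigma\le2g,\qquad s\sigma_V\le1-g,\qquad2g-(1-g)H\le s\Gamma.\tag{5.15}$$
These conditions say that $s\le|j|$, that the right-hand sides in (5.14) are nonnegative, and that they leave room for the required $|j|$. Equality in the last condition forces equality in (5.14) for all $i\in V$, which determines $j$. The attainable values of $g$ form an interval.

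If $\Gamma<0$, the only solution has $s=0$ and $2g/(1-g)=H$. If $\Gamma>0$, we take $s$ as large as possible and find that $g$ is attainable exactly when $2g/(1-g)\le H_V^*$. For $H_V^*<\infty$ the solution is then unique and has $s>0$. If $\Gamma=0$, the solutions have $2g/(1-g)=H$. They form a segment starting at $s=0$ if $\sigma+\sigma_V>0$, and a half-line otherwise.

So (A1) holds exactly when all $H_V^*$ are finite, and then $1-v_V=2/(2+H_V^*)$. The bounds in the proofs of Theorems 2.1 and 2.2 were obtained for each $V$ separately, and they settle all $V$ with $\Gamma_V\ne0$.

Now let $\Gamma=0$. With $\lambda_i=1/(r_i(2+H))$, $i\in V$, we have
$$g=\sum_i\lambda_i\ell_i,\qquad\sum_i\lambda_i=v,\qquad\sum_i\lambda_i/p_i=1/u .$$
The common kernel of these $\ell_i$ is the line $r_ij_i=s(1/p_i-1/u)$, which is parallel to $Z$. Put $q_i=q$ if $p_i\ne u$ and $q_i=u$ otherwise. Let $\chi=\sum_i\lambda_i/q_i$ and $\eta=\epsilon\sqrt L$. The square root of the asserted rate for $V$ equals
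$$\eta^{1-v}L^{(1/u-\chi)_+}.\tag{5.16}$$

*Step 2: the lower bound.* If $\chi\ge1/u$, it follows from (5.4). Otherwise consider the line
$$\ell_i(z)=\log_2(L^{-1/q_i}/\eta),\qquad i\in V.$$
It is parallel to $LZ$, at distance $O(\log L)$. On the part next to the middle third of $LZ$, take $M\asymp L$ points with a large constant spacing, where $M$ is a power of two. Round them down to integer points $z_k=(j_k,s_k)$.

All $j_{k,i}$, $s_k$ and $|j_k|-s_k$ are at least $cL$, and $\ell_0(z_k)\le(1-c)L$. For fixed $i$, the $j_{k,i}$ are distinct if $p_i\ne u$ and all equal if $p_i=u$.

Cut the cube into $M$ equal slabs along one variable in $V$. Divide the rectangles of level $j_k$ in the $k$th slab into $2^{|j_k|-s_k}$ groups of size $2^{s_k}/M\ge2^{cL}$. Consider the functions used for (5.3), with $\tau=c_1\eta$.

If $p_i\ne u$, summing (5.1) over the distinct scales $j_{k,i}$ and applying Young's inequality gives
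$$|f|_i\le C\tau M^{1/q}\max_k2^{\ell_i(z_k)}\le Cc_1 .$$
If $p_i=u$, the $M$ pieces have disjoint supports and a common scale in $x_i$. The derivation of (5.1), applied to their sum, then gives the same bound with $M^{1/u}$ in place of $M^{1/q}$. Finally, $|f|_0=o(1)$. So these functions belong to the class for small $c_1$. By (5.3), the square root of the risk is at least
$$c\tau\Big(\sum_k2^{ug(z_k)}\Big)^{1/u}\ge c\,\eta^{1-v}L^{1/u-\chi}.$$

*Step 3: the upper bound.* Let $h$ be admissible. As in the proof of Theorem 2.2, we may assume that $|j|\le C_1L$ and $y_z\le C\eta$. Hardy's inequality gives
$$\sum_{s\ge0}2^{-s}\varphi^{**}(2^{-s})^p\le C\|\varphi\|_p^p,\qquad1<p<\infty.\tag{5.17}$$
Integrate the first inequality of (5.10) against $\varphi\in L_{u/(u-1)}$ and use (5.17). This yields
$$\|Sh\|_u\le C\Big(\sum_s\Big(\sum_j2^{g(j,s)}y_{(j,s)}\Big)^u\Big)^{1/u}.\tag{5.18}$$
Let $c_i(z)=2^{-s/p_i}G_{i,j}^{**}(2^{-s})$, which depends only on $(j_i,s)$. By (5.11), $y_z\le c_i(z)2^{-\ell_i(z)}$. By Lemma A.2(ii) there is a sequence $e_i$ with $\|e_i\|_{\ell_q}\le C$ and $c_i(z)\le e_i(j_i)$. If $p_i=u$, (5.17) also gives
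$$\sum_sc_i(j_i,s)^u\le Ce_i(j_i)^u.\tag{5.19}$$

We next choose weights $\omega_i(z)$. If $\chi<1/u$, put $\omega_i=L^{-1/q_i}$.

If $\chi\ge1/u$, then $q\le u$. In this case each $c_i$ is dominated by a sequence $e$ with $\|e\|_{\ell_{q_i}}\le C$, indexed by $j_i$ if $p_i\ne u$ and, by (5.19), by $s$ if $p_i=u$. Let $\omega_i$ be its majorant $\sup_{n'}2^{-\delta_0|n-n'|}e(n')$, for a small $\delta_0$. This is a frequency envelope as in Tao (2001). It has bounded $\ell_{q_i}$-norm, and it is positive unless $h=0$.

For $t\in\mathbb Z^V$ let $\mathcal U_t$ be the set of our integer points $z$ with
$$t_i\le\ell_i(z)+\log_2(\eta/\omega_i(z))<t_i+1,\qquad i\in V.$$
Two points of $\mathcal U_t$ satisfy $|\ell_i(z-z')|\le1+\delta_0\|z-z'\|$. Let $\pi$ be the coordinate $s$, or a coordinate $j_i$ with $p_i\ne u$. Since $\pi$ is injective on the common kernel of the $\ell_i$, for small $\delta_0$ we get
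$$\|z-z'\|\le C(1+|\pi(z-z')|).$$
Thus $\pi$ takes each value $O(1)$ times on $\mathcal U_t$. In particular $\#\mathcal U_t\le CL$, and on $\mathcal U_t$ the mixed norm in (5.18) is equivalent to the $\ell_u$-norm.

On $\mathcal U_t$ we have $y_z\le C\eta$ and $y_z\le\eta2^{-t_i}c_i/\omega_i$. Take the geometric mean of these bounds with weights $\lambda_i'=\lambda_i+\delta\operatorname{sgn}t_i$ and $1-\sum\lambda_i'$, for small $\delta$. Since $g=\sum\lambda_i\ell_i$,
$$2^{g(z)}y_z\le C\eta^{1-v}\,2^{-\delta\sum|t_i|}\prod_i\omega_i^{\lambda_i}(c_i/\omega_i)^{\lambda_i'}.\tag{5.20}$$

If $\chi\ge1/u$, then $c_i\le\omega_i$. By Hölder's inequality the product in (5.20) is bounded in $\ell_{1/\chi}(\mathcal U_t)$, and hence in $\ell_u(\mathcal U_t)$.

If $\chi<1/u$, all $\ell_i$ and $g$ vary by $O(1)$ on $\mathcal U_t$. For $p_i=u$ we have $r_ij_i=\ell_i-g$, so $j_i$ takes $O(1)$ values there. Together with (5.19), this shows that $\|c_i\|_{\ell_{q_i}(\mathcal U_t)}\le C$ for every $i\in V$. For small $\delta$ we have $\sum\lambda_i'/q_i\le1/u$. Hölder's inequality, for counting measure divided by $L$, then bounds the $\ell_u(\mathcal U_t)$-norm of the product by $CL^{1/u-\chi}$.

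Summing over $t$ in (5.18) shows that $\|Sh\|_u$ is at most a constant times (5.16). Lemma 2.1 completes the proof.

## Appendix

**Lemma A.1.** *Let $1<p<\infty$ and $1<\rho<\min\{p,2\}$.*

(i) *If $E_R\subseteq R$ and $|E_R|\ge\omega|R|$ for all $R$, then*
$$\Big\|\Big(\sum a_R^21_R\Big)^{1/2}\Big\|_p\le C\omega^{-1/\rho}\Big\|\Big(\sum a_R^21_{E_R}\Big)^{1/2}\Big\|_p .$$

(ii) *Let $\zeta$ be a tensor product of functions on $[0,1]$ with bounded variation and integral zero. Let $\zeta_R$ be $\zeta$ transported to $R$ and multiplied by $|R|^{-1/2}$. Then, for $\varphi\in L_p$ and square summable $h$,*
$$\|S(\langle\varphi,\zeta_R\rangle)\|_p\le C\|\varphi\|_p,\qquad\Big\|\sum h_R\zeta_R\Big\|_p\le C\|Sh\|_p .$$

**Proof.** (i) The maximal operator $\mathcal M$ over axis-parallel rectangles is bounded on $L_{p'}(\ell_{q'})$ for $1<p',q'<\infty$. This is the inequality of Fefferman and Stein (1971), applied in each variable. Use it with $p'=p/\rho$ and $q'=2/\rho$, and note that $|a_R|^\rho1_R\le\omega^{-1}\mathcal M(|a_R|^\rho1_{E_R})$.

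(ii) For the tensor Haar functions $\mathsf h_R$, the first inequality is the classical Littlewood–Paley inequality. Expand $\zeta=\sum_Qc_Q\mathsf h_Q$. Bounded variation gives $\sum_{Q\in\mathcal D_n}|c_Q|\le C2^{-|n|/2}$. Let $R_Q$ be the image of $Q$ when the unit cube is mapped onto $R$, so that $\zeta_R=\sum_Qc_Q\mathsf h_{R_Q}$.

For $Q\in\mathcal D_n$, part (i) with $E_R=R_Q$ bounds the $L_p$-norm of the square function of $(\langle\varphi,\mathsf h_{R_Q}\rangle)_R$ by $C2^{-|n|/2+|n|/\rho}\|\varphi\|_p$. Since $\sum_n2^{-|n|(1-1/\rho)}<\infty$, the first inequality follows. The second follows by duality from $|\sum h_Rh'_R|\le\int Sh\,Sh'$.

**Lemma A.2.** *Let $f\in\mathcal F$, $a\in A_V$ and $\max_ir_i^a\le N-1$.*

(i) *There are functions $G_{a,j}\ge0$ with $\|G_{a,j}\|_{p_a}\le C$ such that*
$$2^{w^a\cdot j}|\theta_R|\le|R|^{-1}\int_RG_{a,j},\qquad R\in\mathcal D_j .$$

(ii) *For a Besov condition in $x_i$ alone, $G_{a,j}$ depends only on $j_i$, and the sequence of its $L_{p_a}$-norms has $\ell_q$-norm at most $C$.*

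(iii) *For a Sobolev condition with $1<p_a<\infty$, the function $S_a=S(2^{r^a\cdot j(R)}\theta_R)$ satisfies $\|S_a\|_{p_a}\le C$.*

**Proof.** Write $r=r^a$ and $p=p_a$. Integrating the variables outside $V$ against the bounded functions $\phi^{\alpha_i}$ increases $|f|_a$ by at most a constant factor. We may therefore ignore these variables.

For $k<N$, the $k$th primitive of $\psi^{\alpha_i}$ is supported in $[0,1]$, has bounded variation, and has $N-k$ vanishing moments. For a Sobolev condition, integration by parts gives
$$2^{r\cdot j}\theta_R=\pm\langle D^rf,\zeta_R\rangle,$$
with $\zeta$ as in Lemma A.1(ii). To justify this for weak derivatives, shrink $\zeta_R$ slightly and mollify it. We obtain (iii), and also (i) with $G_{a,j}=C|D^rf|$.

For a Besov condition, integrate by parts $k_i$ times in $x_i$. If $r_i>0$, the resulting primitive $\zeta_i$ is orthogonal to linear functions. We use Whitney's inequality in its averaged form (DeVore and Lorentz (1993, Chapter 6)):
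$$\inf_{P\text{ linear}}\|\varphi-P\|_{L_1(0,1)}\le C\iint_{0<x<x+2t<1}|\Delta_t^2\varphi(x)|\,dx\,dt .$$
By the Hahn–Banach theorem, $\int\zeta_i\varphi=\iint W_i(x,t)\Delta_t^2\varphi(x)\,dx\,dt$ for a bounded kernel $W_i$ on this region. Rescaling, and applying this in each variable with $r_i>0$, gives the inequality in (i) with
$$G_{a,j}=C\prod_{i:r_i>0}2^{j_i(r_i-k_i+1)}\int_{0<t_i<2^{-j_i}}\Big|\Big(\prod_{i:r_i>0}\Delta^2_{i,t_i}\Big)D^kf\Big|\,dt .$$
The inequalities of Minkowski and Hölder give $\|G_{a,j}\|_p\le C|f|_a$.

In case (ii), let $e_n$ be the norm (2.2) restricted to $2^{-n-1}<t_i<2^{-n}$. Then $\|G_{a,j}\|_p\le C\sum_{n\ge j_i}2^{-(n-j_i)}e_n$, and Young's inequality gives the assertion.

**Lemma A.3.** *Assume* (A1) *and fix $V$. Let $V_0=\{i\in V:j_i=0\text{ on all of }Z\}$.*

(i) *For $0<\eta<1$ and $z\in\mathcal K_V$,*
$$2^{g(z)}\min\{\eta,2^{-\ell(z)}\}\le\eta^{1-v}\,2^{-\delta\operatorname{dist}(z,\ \log_2(1/\eta)Z)} .$$

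(ii) *There are numbers $\lambda_a>0$ for active $a$, $\beta_i>0$ for $i\in V_0$, and $\gamma,\gamma'\ge0$ such that, for all $j$,*
$$\sum_a\lambda_a=v,\qquad\sum_a\frac{\lambda_a}{p_a}=\frac1u-\gamma+\gamma',\qquad\sum_a\lambda_aw^a\cdot j=\Big(\frac12+\gamma'\Big)|j|+\sum_{i\in V_0}\beta_ij_i.\tag{A.1}$$
*Moreover, $\gamma>0$ if and only if $s=0$ on $Z$, and $\gamma'>0$ if and only if $s=|j|$ on $Z$. These two cases exclude each other.*

(iii) *If $\gamma'=0$, then*
$$T_V=\{t:\ w^a\cdot t=0\text{ for active }a,\ \ t_i=0\text{ for }i\in V_0\}\subseteq\Big\{t:\sum t_i=0\Big\}.$$

**Proof.** (i) By homogeneity, $g\le v\max\{1,\ell\}$ on $\mathcal K_V$. Since $v<1$, the function $g-\max\{1,\ell\}$ has maximum $v-1$, attained exactly on $Z$. Thus $Z$ is the subset of $\mathcal K_V$ defined by the linear inequalities $g\ge v$ and $g-\ell_a\ge v-1$, $a\in A_V$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence
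$$g(z)-\max\{1,\ell(z)\}\le v-1-\delta\operatorname{dist}(z,Z).$$
Rescaling by $\log_2(1/\eta)$ gives (i).

(ii) By strict complementarity (Goldman and Tucker (1956)), the program (2.3) has a dual solution that is positive exactly at the constraints holding with equality on all of $Z$. For this solution $\sum\lambda_a=v$ and
$$g=\sum_a\lambda_a\ell_a-\sum_{i\in V_0}\beta_ij_i-\gamma s-\gamma'(|j|-s).$$
Comparing coefficients gives (A.1). The two cases exclude each other because $v>0$.

(iii) The affine hull of the face $Z$ is defined by the constraints that hold with equality on all of it. This gives the description of $T_V$. The inclusion follows from (A.1).
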